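\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{{\mathring{x}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\Cheb}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
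\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Optimal Size and Convex Synthesis of Controlled Embeddings\\ for Nonlinear Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controlled embedding encloses the reachable sets of a nonlinear system in a forward invariant tube of parametopes, whose parameters are steered by a virtual input.
We determine, up to logarithmic factors, how large the embedding must be to reach Hausdorff error $\eps$ on a finite horizon.
For every $C^{1,1}$ system in $\R^n$, every compact disturbance set, and every initial set that is a union of balls of a fixed radius, $O(\eps^{-(n-1)/2}\log^n(1/\eps))$ parameters suffice.
So does one polynomial constraint of degree $O(\eps^{-1/2}\log(1/\eps))$.
Both exponents are optimal, the first among all polynomially conditioned set representations.
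They are the exponents required merely to describe one convex body, so nonconvexity and forward invariance cost at most logarithms.
Polytope tubes, in contrast, can need $\eps^{-(n-1)}$ facets under every input.
For analytic systems, we then show that an input of nearly optimal degree can be found by convex optimization.
A single determinant maximization, built from a degree $d$ analogue of the adjoint equation, gives a certified tube with error $O((\log d/d)^2)$ at all times.
\end{abstract}

\section{INTRODUCTION}

A safety proof for an uncertain system often takes the form of a tube of sets that trajectories cannot leave.
Such a tube can be checked by a pointwise inequality on its boundary, and its usefulness depends on how closely it follows the true reachable sets.
The price of accuracy is the number of parameters that describe the tube.

For linear systems with convex data, this price is well understood.
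The adjoint equation transports supporting halfspaces without loss~\cite{Varaiya}, and $O(\eps^{-(n-1)/2})$ halfspaces approximate a convex body in $\R^n$ to within $\eps$~\cite{Dudley}.
Certifying the reachable set is thus no more expensive than writing it down.

For nonlinear systems, Harapanahalli and Coogan~\cite{HC1} introduced \emph{parametopes}, which are sets cut out by parameterized constraints.
They showed that the parameters may follow any input, provided the offsets obey an inequality on each facet.
The result is a \emph{controlled embedding system}.
They closed with two suggestions: to look for a higher order adjoint for polynomial constraints, and to design inputs that limit the growth of the set.
Their sequel~\cite{HC2} optimizes the input locally for norm balls, using a log-determinant cost.
These works leave open whether the conservatism can be driven to zero under disturbances, at what cost, and by which input.

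Other approaches give partial answers.
Grid methods that track only the boundary~\cite{Rieger} store at least of order $\eps^{-(n-1)}$ cells.
Extremal trajectories give second order accuracy for the \emph{convex hull} of the reachable set when the disturbance set is smooth and strictly convex~\cite{Lew}.
For max-plus methods, approximating one smooth function already takes of order $\eps^{-n/2}$ basis functions~\cite{GMQ}.
Converse theorems provide barrier certificates without bounding their size~\cite{Ratschan}.
Sum-of-squares hierarchies converge in volume~\cite{HenrionKorda,Xue,JP2}, and rates are known for the optimal values of related programs~\cite{STL}.
Jones and Peet~\cite{JP1} apply a log-determinant cost to polynomial tubes as a heuristic for volume.
We know of no earlier bound of optimal order on the size or the degree of an invariant tube for general nonlinear systems with disturbances.

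\paragraph*{Contributions}
In Proposition~\ref{prop:lower}, we record two lower bounds: error $\eps$ requires about $\eps^{-(n-1)/2}$ parameters, and polynomial degree $\eps^{-1/2}$.
Example~\ref{ex:polytope} shows that polytope tubes can need the square of the first quantity.
In Theorem~\ref{thm:size}, we attain both bounds up to logarithms, with sums of Gaussians and with polynomials respectively.
The reachable sets may develop corners and change topology, and no convexity or controllability is assumed.
Theorem~\ref{thm:size} is an existence result.
In Theorem~\ref{thm:convex} and Corollary~\ref{cor:rate}, we show that for analytic systems the same degree is achieved by a convex program assembled directly from the vector field and the initial set.

\subsection{Notations}

Let $n\geq2$, let $|\cdot|$ be the Euclidean norm with closed unit ball $\calB$, and let $\calX=[-1,1]^n$.
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{L^2}$ for the norm of $L^2(\calX)$, and $\preceq$ for the semidefinite order.
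The Chebyshev polynomial $\Cheb_k$ satisfies $|\Cheb_k|\leq1$ and $|\Cheb_k'|\leq k^2$ on $[-1,1]$, increases on $[1,\infty)$, and obeys
\begin{align}\label{eq:cheb}
    \Cheb_k(1+u)\geq\tfrac12 e^{k\sqrt u/2},\qquad 0\leq u\leq1.
\end{align}
The positive constants $C,c$ may change from line to line.
They and the threshold $\eps_0$ depend only on $n$ and the data $T,L,\delta,r_0,\Lambda$ introduced below.
Throughout, $0<\eps\leq\eps_0$ with $\eps_0$ sufficiently small, and $\ell:=\log(1/\eps)$.

\section{EXPOSITION: THE COST OF AN ACCURATE TUBE}

\subsection{Certified Tubes}

Consider the system
\begin{align}\label{eq:sys}
    \dot x=f(x,w),\qquad x(0)\in\calX_0,\quad w(t)\in\calW,
\end{align}
with $\calX_0$ and $\calW$ nonempty and compact, and $w$ measurable.
Let $\calR_t$ be the closure of its reachable set at time $t$, and fix a horizon $T>0$.

\begin{assumption}\label{as:basic}
The maps $f$ and $D_xf$ are continuous and bounded in norm by $L$ on $\R^n\times\calW$, and $D_xf$ is $L$-Lipschitz in $x$.
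For some $\delta>0$, $\calR_t+\delta\calB\subseteq\calX$ for all $t\in[0,T]$.
\end{assumption}

Any $C^2$ system whose reachable sets are uniformly bounded on $[0,T]$ meets this assumption after rescaling the state and cutting off $f$ outside $\calX$.
Our upper bounds use parametopes with one $C^1$ constraint and a constant offset,
\begin{align*}
    \calP_g(\alpha):=\{x\in\calX: g(\alpha,x)\leq-1\},\qquad \alpha\in\R^p.
\end{align*}
Our families of constraints are closed under translation, so the center used in~\cite{HC1} is absorbed into $\alpha$.

\begin{definition}\label{def:cert}
A Lipschitz curve $\alpha:[0,T]\to\R^p$ is an \emph{$\eps$-certificate} if $G(t,x):=-g(\alpha(t),x)$ satisfies the following for $x\in\calX$:
\begin{enumerate}
    \item[(C1)] for a.e.\ $t$, $\partial_tG+\nabla G\cdot f(x,w)\geq0$ whenever $\frac12\leq G(t,x)\leq2$ and $w\in\calW$;
    \item[(C2)] $G(0,x)\geq2$ if $x\in\calX_0$;
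    \item[(C3)] $G(t,x)\leq\frac12$ if $\dist(x,\calR_t)>\eps$.
\end{enumerate}
\end{definition}

Condition (C1) is the facet inequality of~\cite[Thm.~1]{HC1} for the embedding with bounded input $U(t)=\dot\alpha(t)$ and offset dynamics $\dot y=0$, imposed on a neighborhood of the facet.
It prevents the Lipschitz function $t\mapsto G(t,x(t))$ from decreasing through $[\frac12,2]$.
Hence the tube is forward invariant, $G(t,\cdot)\geq2$ on $\calR_t$, and
\begin{align*}
    \calR_t\subseteq\calP_g(\alpha(t))\subseteq\calR_t+\eps\calB,\qquad t\in[0,T].
\end{align*}

\subsection{Lower Bounds for Every Representation}

One real number can encode arbitrarily many sets, so a count of parameters needs a limit on their precision.

\begin{definition}
Let $\alpha\mapsto\calP(\alpha)$ be any family of sets indexed by $\R^p$.
A vector $\alpha$ is an \emph{$(\eps,\Gamma)$-description} of $\calR$ if $|\alpha|_\infty\leq\Gamma$, and $\calR\subseteq\calP(\alpha')\subseteq\calR+\eps\calB$ whenever $|\alpha'-\alpha|_\infty\leq1/\Gamma$.
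\end{definition}

\begin{proposition}[Lower bounds]\label{prop:lower}
Consider the systems $\dot x=w/4$ with $\calX_0=\frac14\calB$, $T=1$, and compact convex $\calW\subseteq\calB$.
\begin{enumerate}[i)]
    \item If a family indexed by $\R^p$ contains an $(\eps,\Gamma)$-description of $\calR_1$ for every such $\calW$, then $p\log(2\Gamma^2+1)\geq c\,\eps^{-(n-1)/2}$.
    \item For each $d\geq1$ there is a $\calW$ such that $\calR_1\subseteq\{x\in\calX:q(x)\leq0\}\subseteq\calR_1+\eps\calB$, with $q$ a polynomial of degree at most $d$, forces $\eps\geq1/(128d^2)$. If $n\geq3$, one $\calW$ serves for all $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
We remove caps from a ball, as in~\cite{Dudley}.
Given a set of \emph{marked} unit vectors $u$ with radii $\sigma_u\leq1$, let $\calW$ consist of the $w\in\calB$ with $u^Tw\leq1-\sigma_u^2/2$ for all marked $u$.
Then $\calR_1=\frac14(\calB+\calW)$.
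A marked $u$ has $\dist(u/2,\calR_1)\geq\sigma_u^2/8$.
A unit vector $u'$ with $|u'-u|\geq\sigma_u$ for all marked $u$ has $u'/2\in\calR_1$.

For i), take at least $c\,\eps^{-(n-1)/2}$ unit vectors at mutual distance at least $3\sqrt\eps$, and mark any subset of them with radius $3\sqrt\eps$.
Any set between $\calR_1$ and $\calR_1+\eps\calB$ determines the marked subset.
Rounding the descriptions toward zero in $\Gamma^{-1}\Z^p$ therefore maps the subsets injectively into a set of at most $(2\Gamma^2+1)^p$ points.

For ii), place $2d+2$ equally spaced points on a great circle, and mark alternate ones with radius $2/(d+1)$.
If $\eps<1/(2(d+1)^2)$, then $q(u/2)$ is positive at marked points and nonpositive at the others.
After subtracting a small constant, we get a nonzero trigonometric polynomial of degree at most $d$ with more than $2d$ zeros, which is impossible.
For $n\geq3$, use simultaneously all the circles $\{u\in\R^3:|u|=1,\ u_3=2^{-j}\}$, $j\geq1$.
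Put $2^{j+1}$ equally spaced points on the $j$-th circle, and mark alternate ones with radius $2^{-j-1}$.
The same argument on the circle with $2^{j-1}\leq d<2^j$ gives $\eps\geq4^{-j}/32\geq1/(128d^2)$.
\end{proof}

\subsection{Polytope Tubes Miss the Bound}

Proposition~\ref{prop:lower} concerns one convex set at one time.
An invariant tube can be much more expensive, even when the reachable set never changes.

\begin{example}\label{ex:polytope}
Let $\dot x=wx$, where $w$ ranges over the skew-symmetric matrices with entries in $[-1,1]$, and let $\calX_0=\frac12\calB$, so that $\calR_t=\frac12\calB$.
Let $P_t$, $t\in[0,1]$, be a forward invariant tube of convex polytopes with at most $K$ facets, lying between $\frac12\calB$ and $(\frac12+\eps)\calB$.
Since $P_{t+s}\supseteq P_t\cup e^{sw}P_t$, the volume of $P_t$ is nondecreasing, with lower right derivative at least $\int_{\partial P_t}\max\{\nu^Twx,0\}$, where $\nu$ is the outer normal.
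Averaging over $w=\pm(e_ie_j^T-e_je_i^T)$ bounds this derivative below by $c\int_{\partial P_t}|x-(\nu^Tx)\nu|$.
The point $(\nu^Tx)\nu$ is constant on each facet, so a facet of area $S$ contributes at least $cS^{n/(n-1)}$.
The areas sum to at least $c$, so by H\"older's inequality the volume grows at rate at least $cK^{-1/(n-1)}$.
Its total growth is at most $C\eps$.
Thus $K\geq c\,\eps^{-(n-1)}$, however the facets are steered.
\end{example}

\section{GENERAL THEORY: EMBEDDINGS OF OPTIMAL SIZE}\label{sec:general}

In this section, we show that other constraints avoid the loss in Example~\ref{ex:polytope}.
We work under Assumption~\ref{as:basic} and suppose that
\begin{align}\label{eq:balls}
    \calX_0=\calC+r_0\calB,\qquad \calC\text{ compact},\quad 0<r_0\leq1.
\end{align}
This covers ellipsoids, compact domains with $C^2$ boundary, and finite unions of these.
We write each reachable set as a union of equal balls, average a steep radial function over those balls, and then compress the average.

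\subsection{The Center System}

Set $r(t):=r_0e^{-6Lt}$ and
\begin{align*}
    Z(x,z,w):=-(|z|^2\bfI-zz^T)\,D_xf(x,w)^Tz.
\end{align*}
On the unit sphere, $\dot z=Z$ is the normalized adjoint equation.

\begin{definition}
The \emph{center system} has state $\ox\in\R^n$, measurable inputs $(z,w)\in\calB\times\calW$, and dynamics
\begin{align}\label{eq:center}
    \dot\ox=f(\ox+rz,w)+6Lrz-rZ(\ox+rz,z,w).
\end{align}
\end{definition}

\begin{lemma}[Transport of balls]\label{lem:center}
There is a constant $\lambda>0$ such that the following hold.
\begin{enumerate}[i)]
    \item If $\ox$ solves~\eqref{eq:center}, every point of $\ox(t)+r(t)\calB$ is reached by $\dot x=f(x,w)$ at time $t$ from $\ox(0)+r_0\calB$.
    \item Let $\dot x=f(x,w)$ on $[s,t]$. The flow of $\dot z=Z(x,z,w)$ from $s$ to $t$ is a diffeomorphism of $\calB$ that preserves $|z|$ and has Jacobian determinant at least $e^{-\lambda(t-s)}$. Along it, $x-rz$ solves~\eqref{eq:center}.
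\end{enumerate}
\end{lemma}

\begin{proof}
Part ii) holds because $z^TZ=0$, the divergence of $Z$ in $z$ is bounded on $\calB$, and $\dot r=-6Lr$.

For i), fix a time and a unit vector $u$.
Put $A:=D_xf(\ox+rz,w)$ and $\varsigma:=1-u^Tz$.
Then $2\varsigma=|u-z|^2+(1-|z|^2)$, and $(u-z)^Tz=(1-|z|^2)-\varsigma$ lies in $[-\varsigma,\varsigma]$.
Using $z^TZ=0$ and $A^Tz+Z=(1-|z|^2)A^Tz+(z^TAz)z$, we obtain
\begin{align*}
    u^TA(u-z)+u^TZ&=(u-z)^TA(u-z)+(u-z)^T(A^Tz+Z)\\
    &\geq-L|u-z|^2-2L(1-|z|^2)-L\varsigma\geq-5L\varsigma.
\end{align*}
The first order Taylor expansion of $f(\ox+ru,w)$ about $\ox+rz$ has remainder at most $Lr^2|u-z|^2/2\leq Lr\varsigma$.
Therefore
\begin{align}\label{eq:outward}
    u^T\big(f(\ox+ru,w)-\dot\ox\big)-\dot r\geq r(6L\varsigma-5L\varsigma-L\varsigma)=0.
\end{align}
Now let $\dot x=f(x,w)$ with the same $w$, and let $\zeta:=|x-\ox|-r$.
Where $\zeta>0$, \eqref{eq:outward} with $u=(x-\ox)/|x-\ox|$ gives $\dot\zeta\geq-L\zeta$.
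A trajectory that starts outside the moving ball thus stays outside it.
Since the flow is a bijection of $\R^n$, i) follows.
\end{proof}

Put $V:=14L$, which bounds $|\dot\ox|+|\dot r|$.
Let $\calC_s$ be the closure of the reachable set of~\eqref{eq:center} at time $s$ from $\calC+(3+V)\eps\calB$.
This family is forward invariant for~\eqref{eq:center}.
Define the \emph{depth}
\begin{align*}
    \Delta(s,x):=r(s)-\dist(x,\calC_s),\qquad s\in[0,T+\eps].
\end{align*}
We will use three facts.
\begin{enumerate}
    \item[(F1)] Both $\Delta$ and $\dist(x,\calC_s)$ are $V$-Lipschitz in $s$, and $\Delta(0,\cdot)\geq(3+V)\eps$ on $\calX_0$.
    \item[(F2)] If $\Delta(s,x)\geq0$, then $\dist(x,\calR_s)\leq C\eps$. In particular, $\calC_s\subseteq\calX$.
    \item[(F3)] For every $\ox\in\calC_s$, $\vol(\calC_s\cap(\ox+\eps\calB))\geq c\,\eps^n$.
\end{enumerate}
Fact (F1) is immediate, and (F2) follows from Lemma~\ref{lem:center}~i) and Gr\"onwall's inequality.
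For (F3), each point of $\calC_0$ lies in a ball of radius $c\eps$ contained in $\calC_0$, and for fixed inputs the flow of~\eqref{eq:center} is a uniformly bi-Lipschitz map of $\R^n$.

\subsection{Certificates by Averaging}

Let $\rho:=r(T+1)$ and $R:=2\sqrt n/\rho$.
Call a radial $C^1$ function $\psi\geq0$ a \emph{profile} if
\begin{gather*}
    \psi\geq1\ \text{ for }|z|\leq1,\qquad \psi\geq\eps^{-n-4}\ \text{ for }|z|\leq1-\eps,\\
    \psi\leq1\ \text{ and }\ |\nabla\psi|\leq\eps^{-2}\ \text{ for }1\leq|z|\leq R.
\end{gather*}
For a profile $\psi$, define
\begin{align}\label{eq:F}
    F(s,x):=\frac{e^{\lambda s}}{r(s)^n}\int_{\calC_s}\psi\Big(\frac{x-\ox}{r(s)}\Big)\,d\ox.
\end{align}
By (F3), $F\geq c\,\eps^{-4}$ wherever $\Delta\geq3\eps$.
The next lemma thus applies to $F$ itself, and also to functions that match $F$ only at small or negative depth.

\begin{lemma}\label{lem:average}
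Let $\tilde F$ be bounded and measurable on $[0,T+\eps]\times\calX$ and $C^1$ in $x$, with
\begin{enumerate}[(a)]
    \item $\tilde F\geq c\,\eps^{-4}$ wherever $\Delta\geq3\eps$;
    \item $|\tilde F-F|+|\nabla\tilde F-\nabla F|\leq1$ wherever $\Delta\leq(4+2V)\eps$.
\end{enumerate}
If the function
\begin{align}\label{eq:G}
    G(t,x):=\eps^2e^t\int_t^{t+\eps}\tilde F(s,x)\,ds
\end{align}
equals $-g(\alpha(t),x)$ for a Lipschitz curve $\alpha$, then $\alpha$ is a $C\eps$-certificate.
\end{lemma}

\begin{proof}
By (a) and (F1),
\begin{align}\label{eq:deep}
    \Delta(t,x)\geq(3+V)\eps\implies G(t,x)\geq c/\eps>2,
\end{align}
which gives (C2).
If $\dist(x,\calR_t)>C\eps$ with $C$ large, then (F2) gives $\Delta(s,x)<0$ for all $s\in[t,t+\eps]$.
The integrand in~\eqref{eq:F} is then at most $1$, so $G(t,x)\leq C\eps^3$ by (b).
This is (C3).

For (C1), fix $t<T$ at which $\alpha$ is differentiable, a point $x$ with $\frac12\leq G(t,x)\leq2$, and $w\in\calW$.
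The preceding estimate shows that $x$ is interior to $\calX$.
Let $x_\eta$ be the state reached from $x$ after a short time $\eta$ under the constant input $w$.
Split $\psi=(\psi-1)\mathbf 1_{\calB}+\min\{\psi,1\}$ on $|z|\leq R$, and split $F=F_1+F_2$ accordingly.
Then
\begin{align*}
    F_1(s,x)=e^{\lambda s}\int_{\calB}(\psi(z)-1)\,\mathbf 1_{\calC_s}(x-r(s)z)\,dz.
\end{align*}
The flow in Lemma~\ref{lem:center}~ii) maps $\{z\in\calB:x-r(s)z\in\calC_s\}$ into $\{z\in\calB:x_\eta-r(s+\eta)z\in\calC_{s+\eta}\}$.
It preserves $\psi$ and has Jacobian at least $e^{-\lambda\eta}$.
Hence, for every $s\in[t,t+\eps]$,
\begin{align}\label{eq:mono}
    F_1(s+\eta,x_\eta)\geq F_1(s,x).
\end{align}
By~\eqref{eq:deep} and (F1), the estimate in (b) holds on $[t,t+\eps+\eta]\times(x+L\eta\calB)$ for small $\eta$.
There, $\tilde F-F_1=F_2+(\tilde F-F)$ is bounded by $C$ and is $C\eps^{-2}$-Lipschitz in $x$.
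Together with~\eqref{eq:mono}, this yields
\begin{align*}
    \int_{t+\eta}^{t+\eta+\eps}\tilde F(s,x_\eta)\,ds\geq\int_t^{t+\eps}\tilde F(s,x)\,ds-\frac{C\eta}{\eps}.
\end{align*}
Letting $\eta\to0$ gives $\partial_tG+\nabla G\cdot f\geq G-C\eps\geq0$.
\end{proof}

\subsection{Reachable Parametopes of Optimal Size}

We can now state the first main result.

\begin{theorem}[Embeddings of optimal size]\label{thm:size}
Suppose Assumption~\ref{as:basic} and~\eqref{eq:balls} hold, and let $\eps\leq\eps_0$.
\begin{enumerate}[i)]
    \item There is an $\eps$-certificate in which $g(\alpha,\cdot)$ is the polynomial with coefficient vector $\alpha$, of degree at most $C\eps^{-1/2}\log(1/\eps)$.
    \item There is an $\eps$-certificate for
    \begin{align}\label{eq:gauss}
        g(\alpha,x)=-\sum_{k=1}^K(e^{a_k}-1)\,e^{-b|x-\mu_k|^2},\qquad \alpha=(b,a_1,\mu_1,\dots,a_K,\mu_K),
    \end{align}
    with $K\leq C\eps^{-(n-1)/2}\log^n(1/\eps)$. Each $\alpha(t)$ is an $(\eps,\eps^{-n-3})$-description of $\calR_t$.
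\end{enumerate}
\end{theorem}

The constants do not depend on the shape of $\calW$, so Proposition~\ref{prop:lower} shows that neither power of $\eps$ can be improved.

\begin{proof}
It suffices to construct $C\eps$-certificates and then replace $\eps$ by $\eps/C$.
For i), take $\psi(z)=\Cheb_k(1+(1-|z|^2)/R^2)^2$ with $k=\lceil C\ell/\sqrt\eps\,\rceil$.
This is a profile, by~\eqref{eq:cheb} and because $|\nabla\psi|\leq Ck^2\leq\eps^{-2}$ for $1\leq|z|\leq R$.
With $\tilde F=F$, the function~\eqref{eq:G} is a polynomial of degree at most $4k$ with Lipschitz coefficients, and Lemma~\ref{lem:average} applies.

For ii), take the profile $\psi(z)=e^{\beta(1-|z|^2)}$ with $\beta:=(n+4)\ell/\eps$.

\emph{Step 1: Moving the Gaussians to a thin shell.}
Fix $s$ and write $r=r(s)$.
Set
\begin{align*}
    b:=\frac{2\beta}{\rho^2},\qquad \theta:=\frac{\rho^2}{2r^2}\leq\frac12,\qquad b':=\frac{b}{1-\theta}\leq2b,\qquad h:=(Qb\ell)^{-1/2},
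\end{align*}
where the constant $Q\geq10$ is chosen in Step 2.
Neither $b$ nor $h$ depends on $s$, and $h$ is of order $\sqrt\eps/\ell$.
For $x\in\calX$ and $\ox\in\calC_s$, let $\mu^*:=(1-\theta)x+\theta\ox\in\calX$.
Since $b\theta=\beta/r^2$, completing the square gives, for every $\mu\in\R^n$,
\begin{align}\label{eq:square}
    \frac{\beta}{r^2}|x-\ox|^2+b'|\mu-\mu^*|^2=b|x-\mu|^2+\theta b'|\mu-\ox|^2.
\end{align}
Fix a set $I_\circ\subset h\Z^n\cap\calX$ of at most $C$ points that comes within $\rho^2/100$ of every point of $\calX$.
Define
\begin{align*}
    I_s&:=I_\circ\cup\big\{\mu\in h\Z^n:\ |\dist(\mu,\calC_s)-(1-\theta)r|\leq Q\sqrt\eps\big\},\\
    S(u)&:=h^n(b'/\pi)^{n/2}\sum_{\mu\in I_s}e^{-b'|\mu-u|^2}.
\end{align*}
Let $\tilde F$ be given by~\eqref{eq:F} with the integrand multiplied by $S(\mu^*)$.
By~\eqref{eq:square},
\begin{align}\label{eq:mixture}
    \tilde F(s,x)=\sum_{\mu\in I_s}\omega_\mu(s)\,e^{-b|x-\mu|^2},\qquad 0\leq\omega_\mu(s)\leq Ce^\beta.
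\end{align}

\emph{Step 2: Hypothesis (b).}
Suppose $\Delta(s,x)\leq(4+2V)\eps$.
Every $\ox\in\calC_s$ has $|x-\ox|\geq r-C\eps$, so $\psi+|\nabla\psi|\leq\eps^{-C_0}$ at $(x-\ox)/r$, with $C_0$ independent of $Q$.
Since $b'h^2\leq1$, we also have $S+|\nabla S|\leq C\sqrt b$ everywhere.
Centers with $|x-\ox|\geq r+\sqrt\eps$ have $\psi\leq e^{-2\beta\sqrt\eps}$.
Their contribution to $F$, $\tilde F$ and the gradients is smaller than any power of $\eps$.

For the remaining centers,
\begin{align*}
    \dist(x,\calC_s)-\theta|x-\ox|\leq\dist(\mu^*,\calC_s)\leq(1-\theta)|x-\ox|,
\end{align*}
so $\dist(\mu^*,\calC_s)$ is within $2\sqrt\eps$ of $(1-\theta)r$.
Thus $I_s$ contains every lattice point within $(Q-2)\sqrt\eps$ of $\mu^*$.
As $b\eps\geq\ell$, extending the sum in $S$ to all of $h\Z^n$ changes $S$ and $\nabla S$ at $\mu^*$ by at most $C\sqrt b\,\eps^{(Q-2)^2/2}$.
By Poisson summation, the full sum is
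\begin{align*}
    \sum_{k\in\Z^n}e^{-\pi^2|k|^2/(b'h^2)}\,e^{2\pi i k^Tu/h},
\end{align*}
whose $k$-th coefficient is at most $\eps^{4Q|k|^2}$.
It follows that $|S-1|+|\nabla S|\leq\eps^Q$ at $\mu^*$.
Choosing $Q\geq C_0+1$ gives (b).

\emph{Step 3: Hypothesis (a).}
Suppose $\Delta:=\Delta(s,x)\geq3\eps$.
Let $\ox_*$ be a point of $\calC_s$ nearest to $x$, and let $\ox\in\calC_s$ be within $\eps$ of $\ox_*$.
We claim that some $\mu\in I_s$ satisfies
\begin{align}\label{eq:near}
    |\mu-\mu^*|\leq\rho\sqrt\Delta/5.
\end{align}
If $\Delta\geq\rho^2/400$, a point of $I_\circ$ does.
Otherwise $\Delta\leq\theta r$, so the segment from $\ox_*$ to $x$, of length $r-\Delta$, contains a point at distance $(1-\theta)r$ from $\ox_*$.
That point is at the same distance from $\calC_s$, so its nearest lattice point $\mu$ belongs to $I_s$.
Moreover, $|\mu-\mu^*|\leq\Delta+\eps+\sqrt n\,h$.
This implies~\eqref{eq:near}, because $\Delta+\eps\leq2\Delta\leq\rho\sqrt\Delta/10$ and $h=o(\sqrt\eps)$.

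By~\eqref{eq:near}, $b'|\mu-\mu^*|^2\leq\beta\Delta/6$.
Also $1-|x-\ox|^2/r^2\geq2\Delta/3$.
The integrand of $\tilde F$ at $\ox$ is therefore at least $c\,\ell^{-n/2}e^{\beta\Delta/2}\geq\eps^{-n-4}$, and (F3) gives (a).

\emph{Step 4: Counting and steering.}
For a compact set $E\subset\R^n$, the ratio $u^{-n}\vol(E+u\calB)$ is nonincreasing in $u>0$~\cite{Stacho}.
(For finite $E$ this holds in each Voronoi cell, and the general case follows by approximation.)
By (F1), the sets $I_s\setminus I_\circ$ with $|s-t|\leq2\eps$ all lie in one shell $\{u_1\leq\dist(\cdot,\calC_t)\leq u_1+C\sqrt\eps\}$ with $\rho/4\leq u_1\leq1$.
After enlarging $C$, so do the lattice cubes around them.
The shell has volume at most $C\sqrt\eps$.
These $I_s$ therefore contain, in total, at most
\begin{align*}
    K_0:=\lceil C\sqrt\eps\,h^{-n}\rceil\leq C\eps^{-(n-1)/2}\ell^n
\end{align*}
points.
Let $\chi_j$ be the piecewise linear partition of unity in time with supports $[(j-1)\eps,(j+1)\eps]$.
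By~\eqref{eq:G} and~\eqref{eq:mixture}, $\chi_jG$ is a sum of $K_0$ Gaussians with fixed means and nonnegative Lipschitz weights.
Use three groups of $K_0$ Gaussians, and let group $j\bmod3$ represent $\chi_jG$.
During $[(j+1)\eps,(j+2)\eps]$ that group has zero weights, and we move its means linearly to those needed for $\chi_{j+3}G$.
This writes $G$ in the form~\eqref{eq:gauss} with $K=3K_0$ and Lipschitz $\alpha$, so Lemma~\ref{lem:average} applies.

Finally, $|\alpha(t)|_\infty\leq\eps^{-2}$ by~\eqref{eq:mixture}.
Changing each parameter by at most $\eps^{n+2}$ changes $G$ on $\calX$ by at most $C\eps^{n+2}(bG+K)\leq(G+1)/10$.
Values $G\geq2$ stay above $1$ and values $G\leq\frac12$ stay below $1$, which proves the last claim.
\end{proof}

\begin{remark}[Connections to the literature]
Interior sphere properties of reachable sets are established in~\cite{Lorenz,CF}.
Lemma~\ref{lem:center} adds a transport of \emph{all} the balls containing a point, which keeps the relative depth of the point and has bounded Jacobian.
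This is what makes an average over balls monotone in~\eqref{eq:mono}.
Gaussian lattice sums are a standard tool of~\cite{MS}, and working on an intermediate parallel surface is in the spirit of~\cite{LL}.
Some hypothesis like~\eqref{eq:balls} is needed: with $f=0$, the subsets of a grid of spacing $2\eps$ already require of order $\eps^{-n}$ bits.
\end{remark}

\section{LIFTED ADJOINT EMBEDDINGS}\label{sec:adjoint}

The input in Theorem~\ref{thm:size} is built from the reachable sets of the center system.
In this section, we obtain an input without knowing any reachable set.
We keep Assumption~\ref{as:basic}, drop~\eqref{eq:balls}, and add a hypothesis that holds for systems that are polynomial on $\calX$.

\begin{assumption}\label{as:analytic}
For some $\Lambda\geq1$, $|\partial_x^\gamma f_i|\leq\Lambda^{|\gamma|+1}\gamma!$ on $\calX\times\calW$, for all $i$ and all multi-indices $\gamma$.
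\end{assumption}

\subsection{A Convex Optimal Control Problem}

Let $v(x)\in\R^N$, $N=(d+1)^n$, list the products of Legendre polynomials of degree at most $d$ in each variable, orthonormal in $L^2(\calX)$.
With $f=f(\cdot,w)$, define
\begin{gather*}
    A_w:=\frac12\int_\calX\big[(Dv\,f)v^T-v(Dv\,f)^T-(\dive f)\,vv^T\big]\,dx,\qquad e_w:=Dv\,f-A_wv,\\
    E_w:=2^{n+4}\sum_{\gamma\in\{0,1\}^n}\int_\calX(\partial^\gamma e_w)(\partial^\gamma e_w)^T\,dx.
\end{gather*}
Along trajectories, $\dot v=A_wv+e_w$, so $A_w$ is a linearization of degree $d$ with residual $e_w$.
Applying $\sup\varphi^2\leq2\int_{-1}^1(\varphi^2+\varphi'^2)$ in each variable gives $16\,e_w(x)e_w(x)^T\preceq E_w$ on $\calX$.
The bound $|v|^2\leq2^{-n}(d+1)^{2n}$ and Markov's inequality give
\begin{align}\label{eq:crude}
    |\partial^\gamma v|\leq Cd^{n+2|\gamma|},\qquad \|A_w\|\leq Cd^{2n+2},\qquad \tr E_w\leq Cd^{10n+4}.
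\end{align}
The symmetric part of $A_w$ is much smaller: $\|A_w+A_w^T\|\leq nL$.

Set $\sigma:=d^{-5n-5}$, $J:=d^7$, $\tau:=T/J$, and $t_j:=j\tau$.
The initial set enters through a polynomial $q_0=a^Tv$ with
\begin{align}\label{eq:q0}
    q_0\geq1\ \text{ on }\calX_0,\qquad |q_0|\leq\sigma\ \text{ on }\calX\setminus(\calX_0+\eps\calB).
\end{align}
Consider the following problem in positive definite $N\times N$ matrices $M_0,\dots,M_J$:
\begin{subequations}\label{eq:prog}
\begin{align}
    \text{maximize}\quad&\textstyle\sum_{j=0}^J\log\det M_j\\
    \text{subject to}\quad&(M_{j+1}-M_j)/\tau\preceq A_wM_i+M_iA_w^T-M_i,&& j<J,\ i\in\{j,j+1\},\ w\in\calW,\label{eq:lmi}\\
    &E_w\preceq M_j\preceq\sigma^{-2}\bfI,&& j\leq J,\ w\in\calW,\label{eq:box}\\
    &a^TM_0a\leq\tfrac12.\label{eq:init}
\end{align}
\end{subequations}
This problem is convex.
If $f$ is affine in $w$ and $\calW$ is a polytope, then $A_w$ is affine and $E_w$ is matrix convex in $w$, so only the vertices matter.
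In that case, \eqref{eq:prog} is a standard determinant maximization~\cite{VBW}, of size polynomial in $d$ for fixed $n$.

Given a feasible point, let $M(t)$ interpolate the $M_j$ linearly, and set
\begin{align}\label{eq:lifted}
    \alpha(t):=M(t)^{-1},\qquad g(\alpha,x):=-v(x)^T\alpha\,v(x).
\end{align}
The parametope consists of the states whose lift $v(x)$ lies \emph{outside} an open ellipsoid, and the objective makes that ellipsoid large.
Constraint~\eqref{eq:lmi} says that the input $U=\dot\alpha$ satisfies
\begin{align*}
    U\succeq-A_w^T\alpha-\alpha A_w+\alpha\qquad\text{for all }w\in\calW.
\end{align*}
In other words, it dominates the lifted adjoint dynamics of every disturbance.

Every feasible point is sound.
Indeed, $e_w^T\alpha e_w\leq1/16$ by~\eqref{eq:box}, so
\begin{align*}
    \partial_tG+\nabla G\cdot f\geq G+2v^T\alpha e_w\geq G-\tfrac12\sqrt G,
\end{align*}
which gives (C1).
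The Cauchy--Schwarz inequality $q_0(x)^2\leq(a^TM_0a)\,G(0,x)$ gives (C2).

\subsection{Accuracy of the Optimal Input}

\begin{theorem}[Convex synthesis]\label{thm:convex}
Under Assumptions~\ref{as:basic} and~\ref{as:analytic}, there are constants $D,C,\eps_0$ with the following property.
Let $d^{-2}\leq\eps\leq\eps_0$, and let $q_0$ satisfy~\eqref{eq:q0} and have degree at most $d/D$.
Then~\eqref{eq:prog} is feasible, and every feasible point whose objective is within $1$ of the supremum defines a $C\eps$-certificate through~\eqref{eq:lifted}.
\end{theorem}

Thus the degree needed to certify the whole tube is at most a constant times the degree needed to describe the initial set.

\begin{proof}
We construct one accurate feasible point, and then show that near-maximizers inherit its accuracy.
Let $m:=\lfloor d/D\rfloor$, with $D$ fixed in Step 2.
Taking $\eps_0$ small makes $d$ and $m$ large.
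All estimates are uniform in $w\in\calW$.
For a function $q$, write
\begin{align*}
    \hat q:=\int_\calX q\,v\,dx,\qquad \Pi q:=\hat q^Tv,\qquad \|q\|_m^2:=\sum_{|\beta|\leq m}(2\Lambda m)^{-2|\beta|}\|\partial^\beta q\|_{L^2}^2.
\end{align*}

\emph{Step 1: Two estimates independent of $D$.}
Let $q\in C_c^\infty(\operatorname{int}\calX)$.
We claim that
\begin{align}\label{eq:energy}
    |\langle f\cdot\nabla q,q\rangle_m|\leq Cm\|q\|_m^2.
\end{align}
Put $u_\beta:=(2\Lambda m)^{-|\beta|}\|\partial^\beta q\|_{L^2}$, and expand $\partial^\beta(f\cdot\nabla q)$ by the Leibniz rule.
The terms with no derivative on $f$ contribute at most $nLu_\beta^2/2$, after integration by parts.
Since $\binom\beta\gamma\gamma!\leq m^{|\gamma|}$, the term containing $\partial^\gamma f_i$ with $\gamma\neq0$ contributes at most $m\Lambda^22^{1-|\gamma|}u_{\beta-\gamma+1_i}u_\beta$, where $1_i$ is the $i$-th unit multi-index.
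Summing over $\beta$ by Cauchy--Schwarz, and then over $\gamma$ and $i$, proves~\eqref{eq:energy}.

Next, let $\delta_1:=\delta e^{-L(T+1)}/2$.
There is a smooth $\chi$ with $0\leq\chi\leq1$, equal to $1$ on $\calX_0+\frac14\delta_1\calB$ and supported in $\calX_0+\frac12\delta_1\calB$, such that $|\partial^\beta\chi|\leq(Cm)^{|\beta|}$ for $|\beta|\leq m$.
It is obtained by convolving an indicator function with $m$ mollifiers of width $c/m$~\cite[Sec.~1.4]{Hormander}.
The polynomial $q_0$ has degree at most $m$ and is bounded by $\sigma$ on $[1-\delta/2,1]^n$.
Bernstein's growth inequality, applied in each variable, bounds it by $e^{Cm}\sigma$ on the complex polydisc of radius $2$.
Cauchy's estimates then give $|\partial^\beta q_0|\leq m^{|\beta|}e^{Cm}\sigma$ on $\calX$ for $|\beta|\leq m$.
Hence we can fix a constant $\kappa\geq nL$, at least twice the constant in~\eqref{eq:energy}, such that
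\begin{align}\label{eq:needle}
    \|\chi q_0\|_m\leq e^{\kappa m/2}\sigma,\qquad |a|=\|q_0\|_{L^2}\leq e^{\kappa m/2}\sigma.
\end{align}

\emph{Step 2: Truncation errors.}
Set $\Theta:=e^{\kappa(T+2)m/2}$ and $D:=4\Lambda e^{\kappa(T+2)+1}$.
Let $q\in C_c^\infty(\operatorname{int}\calX)$ with $\|q\|_m\leq\Theta$, and let $\varphi$ be $q$ or $f\cdot\nabla q$.
The Leibniz rule gives $\|\partial_i^{m-1}\varphi\|_{L^2}\leq C(2\Lambda m)^m\Theta$.
In one variable, the orthonormal Legendre coefficients $\varphi_k$ satisfy
\begin{align*}
    \sum_{k\geq j}\frac{(k+j)!}{(k-j)!}\,\varphi_k^2=\int_{-1}^1(1-x^2)^j|\varphi^{(j)}|^2\,dx.
\end{align*}
Apply this with $j=m-1$ in the variable of highest degree.
A coefficient of $\varphi$ whose largest index is $k>d\geq2m$ is then at most $Ck(4\Lambda m/k)^m\Theta$.
Summing these coefficients against the polynomial bounds for the derivatives of the basis gives
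\begin{align}\label{eq:trunc}
    \|\varphi-\Pi\varphi\|_{C^{n+1}(\calX)}\leq d^C(4\Lambda/D)^m\Theta=d^Ce^{-m}/\Theta.
\end{align}
By the definition of $A_w$,
\begin{align*}
    A_w^T\hat q=\frac12\int_\calX\big[v\,(f\cdot\nabla\Pi q)-(Dv\,f)\,\Pi q-(\dive f)\,v\,\Pi q\big]\,dx.
\end{align*}
If $\Pi q$ is replaced by $q$, integration by parts turns the right side into $\widehat{f\cdot\nabla q}$.
Thus~\eqref{eq:crude} and~\eqref{eq:trunc} give
\begin{align}\label{eq:consistent}
    |A_w^T\hat q-\widehat{f\cdot\nabla q}|\leq d^Ce^{-m}/\Theta\leq1/\Theta.
\end{align}
In the identity
\begin{align*}
    \hat q^Te_w=f\cdot\nabla(\Pi q-q)+\big(f\cdot\nabla q-\Pi(f\cdot\nabla q)\big)+(\widehat{f\cdot\nabla q}-A_w^T\hat q)^Tv,
\end{align*}
each term now has $C^n(\calX)$ norm at most $d^Ce^{-m}$.
Consequently,
\begin{align}\label{eq:residual}
    \hat q^TE_w\hat q\leq1.
\end{align}

\emph{Step 3: A solution in continuous time.}
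For $s\in[0,T+2\eps]$, let $\Omega_s$ and $\Sigma_s$ be the sets of states reachable at time $s$ from the open neighborhoods of $\calX_0$ of radii $\delta_1$ and $(2+2L)\eps$, respectively.
Both are open subsets of $\operatorname{int}\calX$, and $\Sigma_s\subseteq\calR_s+C\eps\calB$.
On $C_c^\infty(\Omega_s)$, define the Hilbertian norm
\begin{align*}
    \|q\|_{(s)}^2:=e^{-\kappa s}\int_{\calX\setminus\Sigma_s}q^2\,dx+e^{-\kappa(1+s)m}\|q\|_m^2,
\end{align*}
with unit ball $\mathcal U_s$.
Every $q\in\mathcal U_s$ has $\|q\|_m\leq\Theta$, so Step 2 applies to it.
The closure of $\{\hat q:q\in\mathcal U_s\}$ is an ellipsoid.
Define $0\preceq H(s)\preceq\Theta^2\bfI$ by its support function,
\begin{align*}
    |\xi|_{H(s)}:=(\xi^TH(s)\xi)^{1/2}=\sup_{q\in\mathcal U_s}\xi^T\hat q.
\end{align*}

Fix $w$, $q\in\mathcal U_s$, and $\eta\in[0,1]$ with $s+\eta\leq T+2\eps$.
Transport $q$ by the flow of $f(\cdot,w)$ for time $\eta$, obtaining $q^\eta$ with $\partial_\eta q^\eta=-f\cdot\nabla q^\eta$.
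The flow maps $\Omega_s$ into $\Omega_{s+\eta}$ and $\Sigma_s$ into $\Sigma_{s+\eta}$, with Jacobian at most $e^{nL\eta}$.
With~\eqref{eq:energy} and the choice of $\kappa$, this shows that $q^\eta\in\mathcal U_{s+\eta}$.
By~\eqref{eq:consistent} and $\|e^{\pm\eta A_w}\|\leq e^{nL\eta/2}$, we have $|\widehat{q^\eta}-e^{-\eta A_w^T}\hat q|\leq C\eta/\Theta$.
Taking the supremum over $q$ gives
\begin{align*}
    |e^{-\eta A_w}\xi|_{H(s)}\leq|\xi|_{H(s+\eta)}+C\eta|\xi|/\Theta.
\end{align*}
Square this, use $H\preceq\Theta^2\bfI$, and add $|e^{-\eta A_w}\xi|^2\leq e^{nL\eta}|\xi|^2$.
For a constant $C_1\geq nL$, we get $e^{-\eta A_w^T}(H(s)+\bfI)e^{-\eta A_w}\preceq e^{C_1\eta}(H(s+\eta)+\bfI)$.
In terms of $Y(s):=(H(s)+\bfI)^{-1}\preceq\bfI$, this reads
\begin{align}\label{eq:Y}
    Y(s+\eta)\preceq e^{C_1\eta}\,e^{\eta A_w}Y(s)\,e^{\eta A_w^T}.
\end{align}
Set $Y(s):=\bfI$ for $s<0$ and $Y(s):=0$ for $s>T+2\eps$.
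Then~\eqref{eq:Y} holds for all real $s$.
It implies that $Y$ has locally bounded variation, so $Y$ is measurable.

\emph{Step 4: Three bounds.}
First, the columns of $H(s)^{1/2}$ lie in the ellipsoid of Step 3.
By~\eqref{eq:residual} and~\eqref{eq:crude},
\begin{align}\label{eq:b1}
    \tr\big((H(s)+\bfI)E_w\big)\leq N+\tr E_w\leq Cd^{10n+4}.
\end{align}

Second, for $s\in[0,2\eps]$ we have $\operatorname{supp}\chi\subset\Omega_s$ and $\calX_0+\eps\calB\subset\Sigma_s$.
Thus~\eqref{eq:q0} and~\eqref{eq:needle} give $\|\chi q_0\|_{(s)}\leq C\sigma$ and $\|(1-\chi)q_0\|_{L^2}\leq C\sigma$.
Splitting $a=\hat q_0$ accordingly gives $\xi^Ta\leq C\sigma(|\xi|_{H(s)}+|\xi|)$ for all $\xi$, and so
\begin{align}\label{eq:b2}
    a^TY(s)a\leq C\sigma^2,\qquad s\in[0,2\eps].
\end{align}

Third, let $x\in\calX$ satisfy $\dist(x,\Sigma_s)>\sqrt n\,\eps$.
Then $x$ lies in a cube of side $\eps$ contained in $\calX\setminus\Sigma_s$.
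For $q\in\mathcal U_s$, the $L^2$ norm of $\Pi q$ on this cube is at most $C$, by~\eqref{eq:trunc}.
Rescaling the bound on $|v|$ to the cube gives $|\Pi q(x)|^2\leq Cd^{2n}\eps^{-n}$.
Since $\eps\geq d^{-2}$,
\begin{align}\label{eq:b3}
    v(x)^T(H(s)+\bfI)v(x)\leq Cd^{4n}.
\end{align}

\emph{Step 5: A feasible point.}
The kernel $k(u):=\pi^{-1}d^3\operatorname{sech}(d^3u)$ has unit mass, of which at most $2e^{-d}$ lies outside $[-\eps,\eps]$.
It satisfies $|k'|\leq d^3k$ and $|k''|\leq d^6k$.
For a constant $c_1\in(0,1]$ and $t\in[0,T]$, define
\begin{align*}
    M^\circ(t):=c_1\sigma^{-2}e^{-(C_1+2)t}\int_\R k(u)\,Y(t+\eps+u)\,du.
\end{align*}
This matrix is smooth, positive definite, and at most $\sigma^{-2}\bfI$.
Integrating~\eqref{eq:Y} against $k$ and differentiating at $\eta=0$ gives
\begin{align*}
    \dot M^\circ\preceq A_wM^\circ+M^\circ A_w^T-2M^\circ.
\end{align*}
The bounds on $k',k''$ give $\pm\dot M^\circ\preceq Cd^3M^\circ$ and $\pm\ddot M^\circ\preceq Cd^6M^\circ$.
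Since $\tau=Td^{-7}$, Taylor's theorem yields, for $i\in\{j,j+1\}$,
\begin{align*}
    \big(M^\circ(t_{j+1})-M^\circ(t_j)\big)/\tau\preceq\dot M^\circ(t_i)+(C/d)\,M^\circ(t_i).
\end{align*}
Hence the matrices $M_j^\circ:=M^\circ(t_j)$ satisfy~\eqref{eq:lmi}.
By~\eqref{eq:b2}, \eqref{eq:needle} and $d\geq\kappa m$, we have $a^TM_0^\circ a\leq c_1(C+2e^{\kappa m-d})\leq\frac12$ once $c_1$ is small.
This is~\eqref{eq:init}.

Restrict the integral defining $M^\circ$ to $[-\eps,\eps]$.
As the matrix inverse is decreasing and convex,
\begin{align}\label{eq:inverse}
    M^\circ(t)^{-1}\preceq C\sigma^2\int_{-\eps}^\eps k(u)\,\big(H(t+\eps+u)+\bfI\big)\,du.
\end{align}
With~\eqref{eq:b1}, this gives $\tr(M^\circ(t)^{-1}E_w)\leq Cd^{-6}\leq1$, so~\eqref{eq:box} holds.
The point $(M_j^\circ)$ is therefore feasible.

\emph{Step 6: Comparison with a near-maximizer.}
Let $(M_j)$ be feasible with objective within $1$ of the supremum.
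Put $N':=N(J+1)$, and let $\lambda_1\geq\dots\geq\lambda_{N'}>0$ be the eigenvalues of all the matrices $M_j^{-1}M_j^\circ$.
The point $(1-1/N')M_j+M_j^\circ/N'$ is feasible, so
\begin{align*}
    e\geq\prod_{i=1}^{N'}\Big(1-\frac1{N'}+\frac{\lambda_i}{N'}\Big)\geq\Big(1-\frac1{N'}\Big)^{N'-1}\frac{\lambda_1}{N'}\geq\frac{\lambda_1}{eN'}.
\end{align*}
Thus $M_j^{-1}\preceq e^2N'(M_j^\circ)^{-1}$ for every $j$.

Let $t\in[t_j,t_{j+1}]$ and $\dist(x,\calR_t)>C\eps$.
Since $\tau\leq\eps$ and $|f|\leq L$, for large $C$ the bound~\eqref{eq:b3} applies at every $s\in[t_j,t_{j+1}+2\eps]$.
Convexity of the inverse and~\eqref{eq:inverse} give
\begin{align*}
    G(t,x)\leq\max_{i\in\{j,j+1\}}v(x)^TM_i^{-1}v(x)\leq CN'\sigma^2d^{4n}\leq Cd^{-5n-3}\leq\tfrac12.
\end{align*}
This is (C3), and (C1) and (C2) were verified above.
\end{proof}

An explicit choice of $q_0$ turns Theorem~\ref{thm:convex} into a convergence rate.

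\begin{corollary}[Convergence rate]\label{cor:rate}
Under Assumptions~\ref{as:basic} and~\ref{as:analytic}, for every large $d$ there is an explicit $q_0$ for which~\eqref{eq:prog} yields a $C(\log d/d)^2$-certificate if~\eqref{eq:balls} holds.
For an arbitrary compact $\calX_0$, it yields a $(C\log d/d)$-certificate.
\end{corollary}

\begin{proof}
Write $\calX_0=\calC+r_0\calB$, now allowing $r_0=0$.
Let $\ox_1,\dots,\ox_I\in\calC$ be an $\eps/2$-net of $\calC$, with $I\leq C\eps^{-n}$, and set
\begin{align*}
    q_0(x):=\frac\sigma I\sum_{i=1}^I\Cheb_k\Big(1+\frac{(r_0+\eps)^2-|x-\ox_i|^2}{4n}\Big)^2.
\end{align*}
On $\calX\setminus(\calX_0+\eps\calB)$, every argument lies in $[0,1]$.
On $\calX_0$, some argument is at least $1+\eps(r_0+\eps)/(8n)$.
For $\eps\geq d^{-2}$, \eqref{eq:cheb} therefore gives~\eqref{eq:q0} with $k=\lceil C\log d/\sqrt{\eps(r_0+\eps)}\,\rceil$.
The requirement $4k\leq d/D$ holds for $\eps$ a large constant times $(\log d/d)^2$ if $r_0>0$, and a large constant times $\log d/d$ if $r_0=0$.
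\end{proof}

The constraint~\eqref{eq:lifted} has total degree at most $2nd$.
By Proposition~\ref{prop:lower}~ii), no method using one polynomial inequality can improve the exponent $2$ on this class of systems.

\begin{remark}[Connections to the literature]
Step 6 is the argument behind John's ellipsoid theorem~\cite{John}.
Barvinok~\cite{Barvinok} combined that theorem with a polynomial lift and Chebyshev growth to approximate convex bodies.
Parrilo and Jadbabaie~\cite{PJ} used lifted ellipsoids to bound the joint spectral radius.
The function $v^TH(s)v$ is a regularized inverse Christoffel function of the \emph{complement} of the reachable set, whereas data-driven methods use that of the set itself~\cite{Devonport}.
Likewise, the programs in~\cite{HC2,JP1} shrink an ellipsoid that contains the states or their lifts, while~\eqref{eq:prog} enlarges one that excludes them.
We need this orientation because disturbances preserve interior balls and can destroy exterior ones.
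\end{remark}

\section{CONCLUSION}

Controlled embeddings can enclose nonlinear reachable sets to any accuracy.
For initial sets with an interior ball, the number of parameters and the polynomial degree they need agree, up to logarithms, with what is needed to describe a convex body.
For analytic systems, a convex program built on a higher order adjoint attains this degree.

These results are asymptotic, and we make no claim about practical run times.
The constants deteriorate with the horizon and the dimension, and the program~\eqref{eq:prog} is large and may require high numerical precision.
Our lower bounds use disturbance sets with many faces, so a fixed polytope may allow faster rates.
It remains open whether the logarithms can be removed, and whether an explicit feedback law can replace the open-loop inputs constructed here.

\end{document}
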